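\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\payoff}{\mathit{payoff}}
\newcommand{\Over}{\mathit{Over}}
\newcommand{\fin}{\mathit{in}}
\newcommand{\fout}{\mathit{out}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\Avail}{\mathrm{Avail}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sched}{\mathfrak{S}}
\newcommand{\rsched}{\mathfrak{R}}
\newcommand{\bsched}{\mathfrak{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}

\title{A Fully Polynomial Bicriteria Scheme for Resilient Control
with Replenishable Budgets}
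\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A scheduler for a Markov decision process (MDP) with repair is \emph{resilient}
if, after every error, it restores operation almost surely and respects a cost
bound $R$ with probability at least $\wp$. For non-negative costs, resilient
schedulers of maximal long-run availability can be computed in pseudo-polynomial
time, and their existence is PSPACE-hard to decide when $R$ is written in binary.
We give a deterministic approximation scheme that is polynomial in the binary
input size and in $1/\varepsilon$. It assumes $\wp<1$ and, as the original model
does, that no error occurs during a repair. It either reports that no resilient
scheduler exists, or returns a scheduler whose repairs exceed $R$ with
probability at most $(1+\varepsilon)(1-\wp)$ and whose availability is at least
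$1-\varepsilon$ times the optimum. The bound $R$ is not relaxed, and neither
factor can be dropped unless $\mathrm{P}=\mathrm{NP}$. Costs may be negative, so
a repair can replenish its budget. The same method approximates the termination
probabilities of one-counter MDPs up to an additive $\varepsilon$ in time
polynomial in the input size and $1/\varepsilon$, where the known bound was
exponential in the size of the MDP.
\end{abstract}

\section{Introduction}

A system that recovers from errors has to balance two demands. Each recovery
should stay within a budget of time or energy, and the system should do as much
useful work as possible in the long run. Baier, Dubslaff, Koren\v{c}iak,
Ku\v{c}era and \v{R}eh\'ak~\cite{BDKKR17} formalized this with \emph{MDPs with
repair}. They call a scheduler resilient if every repair, whatever happened
before it, ends almost surely and costs at most $R$ with probability at least
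$\wp$. Their algorithm finds a resilient scheduler of maximal long-run
availability by storing the accumulated cost in the state. Its running time is
therefore polynomial in the numerical value of $R$. For binary $R$, they show
that the problem is PSPACE-hard.

This leaves open whether good resilient controllers can be found efficiently when
budgets are large. The usual relaxations fit the problem badly. The budget is
often a physical limit, so it should not be enlarged. The tolerated probability
$1-\wp$ of a failed repair is typically tiny, so an additive error would swamp
it. Moreover, repairs are repeated forever, and a small additive change in the
outcome of a repair can change the availability completely.

A second issue is that resources such as energy can be regained during a repair.
With negative costs, the accumulated cost ranges over an infinite set, and the
unfolding of~\cite{BDKKR17} is no longer finite.

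\paragraph{Our Contribution.}
We treat both issues at once. Let the costs be arbitrary integers, let all
numbers be written in binary, and let $\wp<1$. As in~\cite{BDKKR17}, errors do
not occur during repairs. In time polynomial in the input size and
$1/\varepsilon$, we either establish that no resilient scheduler exists, or
construct a scheduler such that
\begin{itemize}
\item every repair ends almost surely and exceeds the \emph{original} bound $R$
      with probability at most $(1+\varepsilon)(1-\wp)$, and
\item the availability is at least $1-\varepsilon$ times that of every resilient
      scheduler.
\end{itemize}
The scheduler is randomized and has polynomially many bits of memory. Both
relaxations are needed unless $\mathrm{P}=\mathrm{NP}$, and $1/\varepsilon$
cannot be replaced by $\log(1/\varepsilon)$ unless $\mathrm{P}=\mathrm{PSPACE}$.
We do not optimize the degree of the polynomial, which is large.

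The core is an approximation scheme for optimal stopping in MDPs with an integer
counter. It halves the uncertainty about the counter in each round, so errors
accumulate over polynomially many rounds although runs may be exponentially long.
Each round solves linear programs in which flow conservation is required only for
a few moments of the counter. A random shift of the counter makes such a flow
conserved up to an exponentially small defect. As a by-product, the maximal and
minimal termination probabilities of one-counter MDPs can be approximated up to
an additive $\varepsilon$ in time polynomial in the input size and
$1/\varepsilon$ (Corollary~\ref{cor:oc}).

\paragraph{Example.}
Suppose that a repair is completed by a restart of cost $C=2^{40}-1$, and that
$R=C-2^{20}$. Before restarting, the device may wait. Each waiting period gains
or loses one unit of energy, with equal probability. To minimize the risk, the
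device waits until it has gained $C-R$ units. By the gambler's ruin formula, it
then exceeds the budget with probability $(C-R)/(C+1)=2^{-20}$, and about
$2^{60}$ periods pass on average before the outcome is known. The unfolded MDP
has at least $2^{40}$ relevant states. If $R$ is enlarged by a factor of only
$1+2^{-19}$, an immediate restart looks perfectly safe, although it exceeds the
true budget with certainty.

\paragraph{Related work.}
The closest work is~\cite{BDKKR17}, from which we take the model and the problem.
Its lower bound rests on the PSPACE-hardness of cost-bounded reachability, due to
Haase and Kiefer~\cite{HK15}. Model checkers handle cost bounds by
pseudo-polynomial methods, see, e.g.,~\cite{HH16}. Approximation schemes that
keep the budget exact were given for monotone stochastic dynamic programs by
Halman et al.~\cite{HKLOS14} and for adaptive routing by Hoy and
Nikolova~\cite{HN15}. They round a monotone value function to a step function
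after every transition, so their running time grows polynomially with the number
of transitions. We use the same rounding, but only once per scale.

For weights of both signs, qualitative weight-bounded properties are studied
in~\cite{BBDGS18}, and several exact quantitative problems are hard for the
Positivity problem~\cite{PB23}. Br\'azdil, Bro\v{z}ek, Etessami and
Ku\v{c}era~\cite{BBEK13} approximate termination probabilities of one-counter
MDPs in time exponential in the size of the MDP and polynomial in
$\log(1/\varepsilon)$. Corollary~\ref{cor:oc} builds on their bound for the
relevant counter values.

Several of our tools have precedents elsewhere. Moment relaxations of occupation
measures are used in optimal control~\cite{LHPT08}, and averaging over shifts is
used to analyze discretized Bellman equations~\cite{Krylov00}. The ellipsoid
method with an approximate separation routine appears in~\cite{KK82}. The proof
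of Lemma~\ref{lem:cert} is a dual form of the fact that Markov chains are stable
under small relative changes of their transition probabilities~\cite{OC93}.

\section{Notations and problem statement}

All input numbers are integers or fractions of integers, written in binary. We
use the convention $0\cdot\infty=0$.

\subsection{Markov decision processes}

An MDP $\cM=(S,\Act,P,\sinit)$ has finite sets of states and actions, rational
transition probabilities $P(s,\alpha,s')$, and an initial state. The set
$\Act(s)$ of actions enabled in $s$ is non-empty unless we say otherwise. For a
function $u$ on states, let $P_{s,\alpha}u=\sum_{s'}P(s,\alpha,s')\,u(s')$. We
write $n$ for the number of states and $\rho$ for the $n$-th power of the least
positive transition probability.

A \emph{scheduler} maps finite paths to distributions over enabled actions. It is
an \emph{MD-scheduler} if it picks one action that depends only on the current
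state. The \emph{residual} of a scheduler after a finite path describes its
behavior from then on. A \emph{controller} is a randomized machine with finite
private memory that observes states and picks actions. Conditioning on the path
turns a controller into a scheduler with the same distribution of paths. The
controllers we construct are \emph{succinct}: their description and their memory
have polynomially many bits, and each probability of an action or a memory update
is computable from the description in polynomial time.

We use three standard facts.
\begin{description}
\item[(F1)] Consider a finite MDP with non-negative prices for actions, in which
some states allow or force stopping at a given rational price. Suppose that
almost sure stopping is possible from every state. Among the schedulers that stop
almost surely, one MD-scheduler minimizes the expected total price from all
states, and it is computable in polynomial time~\cite{BT91,dA99}.

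\item[(F2)] For a finite MDP with state payoffs, the maximal expected mean
payoffs $g(s)$ and an MD-scheduler attaining them are computable in polynomial
time. There is a vector $h$ with $g(s)\ge P_{s,\alpha}g$ and
$g(s)+h(s)\ge\payoff(s)+P_{s,\alpha}h$ for all $s$ and
$\alpha\in\Act(s)$~\cite[Chapter~9]{Puterman94}.

\item[(F3)] Let a polyhedron be defined by inequalities of bit length at most
$\varphi$, and be given by an oracle that accepts a point or returns one of these
inequalities that the point violates. In time polynomial in $\varphi$ and the
dimension, the ellipsoid method finds an accepted point or establishes emptiness.
If a given linear objective has a finite optimum, then a basic optimal solution
of the dual program is computable in polynomial time as
well~\cite[Sections~6.4 and~6.5]{GLS88}.
\end{description}

\subsection{Markov decision processes with repair}

An \emph{MDP with repair} is an MDP together with disjoint sets
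$\Err,\Op\subseteq S$ of error and operational states, a function
$\payoff\colon S\to\Nat$ that vanishes outside $\Op$, and a function
$\cost\colon S\to\Int$ that vanishes on $\Op$. As in~\cite{BDKKR17}, we require:
\begin{equation}\label{eq:star}
\text{on every path, there is a visit to $\Op$ between any two visits to $\Err$.}
\tag{*}
\end{equation}
For a path with states $s_0,s_1,\ldots$ and $s_0\in\Err$, let $T$ be the first
index with $s_T\in\Op$. We call $T$ the \emph{duration} and $s_T$ the \emph{exit}
of the repair. The repair \emph{overruns} if
\[
  \cost(s_0)+\dots+\cost(s_{t-1})>R\qquad\text{for some } t\le T .
\]
This event is denoted by $\Over$. In~\cite{BDKKR17} all costs are non-negative,
and then $\Over$ just says that the total cost of the repair exceeds $R$.

\subsection{Long-run availability and resilient schedulers}

The \emph{long-run availability} $\Avail^{\sched}$ of a scheduler $\sched$ is the
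expected value, from $\sinit$, of
$\liminf_{t\to\infty}\frac1t\sum_{i<t}\payoff(s_i)$.

\begin{definition}[Resilient schedulers]
A scheduler $\sched$ is \emph{$(\wp,R)$-resilient} if, after every finite path
from $\sinit$ to an error state that has positive probability under $\sched$, the
residual scheduler satisfies $\Pr(T<\infty)=1$ and $\Pr(\Over)\le 1-\wp$.
\end{definition}

The \emph{resilience-availability problem} asks for a $(\wp,R)$-resilient
scheduler with the largest possible availability.

\section{The results}

\begin{theorem}\label{thm:main}
Let an MDP with repair and integer costs, a bound $R\in\Nat$, and rationals
$\wp,\varepsilon\in(0,1)$ be given in binary. There is a deterministic algorithm,
polynomial in the input size and $1/\varepsilon$, that either correctly reports
that no $(\wp,R)$-resilient scheduler exists, or computes a number $A$ and a
succinct controller whose scheduler $\rsched$ satisfies:
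\begin{enumerate}
\item[(a)] $\rsched$ is $\bigl(1-(1+\varepsilon)(1-\wp),\,R\bigr)$-resilient;
\item[(b)] $\Avail^{\rsched}\ge A\ge(1-\varepsilon)\,\Avail^{\sched}$ for every
$(\wp,R)$-resilient scheduler $\sched$.
\end{enumerate}
\end{theorem}

The case $\wp=1$, in which a relative error leaves no tolerance, is not covered.
The threshold $\wp=1-2^{-k}$ is handled in time polynomial in $k$.

The proof has three steps. Section~\ref{sec:trans} puts prices on the duration,
the exit and the overrun of a single repair, and transforms the search for a
cheap repair into a stopping problem. Section~\ref{sec:stop} solves that problem
approximately. Section~\ref{sec:avail} searches for the right prices and combines
the resulting repairs into a scheduler. Lower bounds follow in
Section~\ref{sec:lower}.

\subsection{Transformation}\label{sec:trans}

An \emph{arena} is a finite MDP with state set $Q$, in which states without
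actions are allowed, together with $\cost\colon Q\to\Int$, an integer $R$, and
integers $\theta_s\le R$ for $s\in Q$. \emph{Prices} consist of a rational
$\gamma\ge0$ and functions $b_0,b_1\colon Q\to\Rat$ with $b_0\le b_1$ and
\begin{equation}\label{eq:sub}
  b_0(s)\ \le\ \gamma+P_{s,\alpha}b_0
  \qquad\text{for all } s\in Q,\ \alpha\in\Act(s).
\end{equation}
Their \emph{gap} is $\lambda=\max_s\,(b_1(s)-b_0(s))$.

The \emph{stopping problem} is played on configurations $(s,x)\in Q\times\Int$,
where $x$ is called the counter. In $(s,x)$, a \emph{policy} may stop and pay
\[
  f(s,x)=\begin{cases} b_0(s) & \text{if } x\le\theta_s,\\
                       b_1(s) & \text{otherwise.}\end{cases}
\]
If $x\le R$, it may instead pay $\gamma$ and play some $\alpha\in\Act(s)$, which
leads to $(s',x+\cost(s))$ with probability $P(s,\alpha,s')$. Policies may use
history and randomization, and must stop almost surely. The \emph{value} $W(s,x)$
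is the infimum of their expected payments. It is non-decreasing in $x$, since a
policy can pretend that the counter is larger than it is. For
$\varepsilon\in(0,1)$, let $W^{\varepsilon}$ be the value for the prices
\[
  (1+\varepsilon)\gamma,\qquad b_0+\varepsilon|b_0|,\qquad b_1+\varepsilon|b_1| .
\]

We will repeatedly use functions $\psi(u)=u+\delta|u|+\beta$ with $0<\delta<1$
and $\beta\ge0$. They are increasing and convex, with $\psi(u)\ge u$ and
$\psi(a+u)\le(1+\delta)a+\psi(u)$ for $a\ge0$. By Jensen's inequality, for random
variables $T\ge0$ and bounded $X$,
\begin{equation}\label{eq:jensen}
  \psi\bigl(\E[\gamma T+X]\bigr)\ \le\ \E\bigl[(1+\delta)\gamma T+\psi(X)\bigr].
\end{equation}

Our algorithm produces controllers that may, with tiny probability, lose track of
the counter.

\begin{definition}[Plans]
Let $s\in Q$ and $z\in\Int\cup\{\infty\}$. A \emph{plan} $\pi$ for $(s,z)$ is a
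controller that starts in $s$, is not told the initial counter, and almost surely
stops with a \emph{verdict} $0$ or $1$. Some of its memory updates are marked as
\emph{glitches}. For every initial counter $x\le z$ and every run without a
glitch, it plays no action while the counter exceeds $R$, and it gives verdict
$0$ in $(s',x')$ only if $x'\le\theta_{s'}$.

A \emph{summary} of $\pi$ consists of the exact distribution $t_\pi$ of the final
state and verdict, and an upper bound $T_\pi$ on the expected number of actions.
The \emph{price} of $\pi$ is
$J(\pi)=\gamma T_\pi+\sum_{s',v}t_\pi(s',v)\,b_v(s')$.
\end{definition}

\begin{proposition}\label{prop:stop}
Let an arena, prices with gap $\lambda$, a configuration $(s,x)$, and rationals
$\varepsilon,\eta\in(0,1)$ be given. In time polynomial in the input size and
$1/\varepsilon$, one can compute a succinct plan $\pi$ for $(s,x)$ and a summary
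such that a glitch has probability at most $\eta$ and
\[
  J(\pi)\ \le\ W^{\varepsilon}(s,x)+\eta\lambda .
\]
The bit length of the summary is polynomial in $1/\varepsilon$ and the bit
lengths of the arena, $\varepsilon$ and $\eta$. This bound does not depend on the
prices.
\end{proposition}

We prove this in Section~\ref{sec:stop}. Appendix~\ref{app:oc} derives the
following consequence. A \emph{one-counter MDP} has a counter with updates in
$\{-1,0,1\}$, and \emph{terminates} when the counter reaches $0$.

\begin{corollary}\label{cor:oc}
The maximal and the minimal termination probability of a one-counter MDP, from an
initial counter given in binary, can be approximated up to an additive
$\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\end{corollary}

We return to the MDP with repair. For $e\in\Err$ and $Y\subseteq S$, a
\emph{protocol} for $(e,Y)$ is a scheduler that starts in $e$ and almost surely
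completes the repair with an exit in $Y$. A \emph{summary} of a protocol $\pi$
consists of its exact exit distribution $P_\pi$, a finite bound
$T_\pi\ge\E^{\pi}[T]$, and a bound $F_\pi\ge\Pr^{\pi}(\Over)$. Note that
$T_\pi\ge1$.

\begin{lemma}\label{lem:oracle}
The existence of a protocol for $(e,Y)$ is decidable in polynomial time. Suppose
that one exists, and let $\gamma,\lambda\ge0$, $\phi\colon Y\to\Rat$ and
$\delta,\eta\in(0,1)$ be given. In time polynomial in the input size and
$1/\delta$, one can compute a succinct protocol $\pi$ for $(e,Y)$ and a summary
such that, for every protocol $\sched$ for $(e,Y)$,
\begin{align*}
  \gamma T_\pi+P_\pi\phi+\lambda F_\pi\ \le\ {}&
  (1+\delta)\bigl(\gamma\,\E^{\sched}[T]
      +\lambda\Pr\nolimits^{\sched}(\Over)\bigr)\\
  &+\E^{\sched}\bigl[\phi(s_T)+\delta|\phi(s_T)|\bigr]+3\eta\lambda .
\end{align*}
The bit length of the summary has a polynomial bound that does not depend on
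$\gamma$, $\lambda$ and $\phi$.
\end{lemma}

\begin{proof}
Remove the actions of all operational states. Let $Q$ be the set of states from
which $\Op\cap Y$ can now be reached almost surely, and keep only the actions
that stay in $Q$. This is a standard polynomial-time computation. A protocol
exists iff $e\in Q$, and protocols use only the remaining actions.

Let $b_0(s)$ be the least expected value of $\gamma T+\phi(s_T)$ from $s$, over
the schedulers that reach $\Op\cap Y$ almost surely. By (F1), an MD-scheduler
$\bsched$ attains it. The function $b_0$ satisfies~\eqref{eq:sub}. Put
$b_1=b_0+\lambda$. From every state, $\bsched$ exits within $n$ steps with
probability at least $\rho$. Hence it needs more than
$L=n\lceil1/\rho\rceil\lceil\log_2(1/\eta)\rceil$ steps with probability at most
$\eta$. Put $\theta_s=R$ for $s\in\Op$, and
$\theta_s=R-L\cdot\max_{s'}|\cost(s')|$ otherwise.

Proposition~\ref{prop:stop}, with accuracy $\delta$, gives a plan $\pi'$ for
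$(e,0)$. The protocol $\pi$ runs $\pi'$ and then $\bsched$. We obtain $P_\pi$
and $T_\pi$ from the summary of $\pi'$ and the exact exit distributions and
expected durations of $\bsched$. An overrun requires verdict $1$, a glitch, or
more than $L$ steps of $\bsched$. So we may take
$F_\pi=\sum_s t_{\pi'}(s,1)+2\eta$. The bit lengths of these numbers are bounded
independently of the prices, and
\[
  \gamma T_\pi+P_\pi\phi+\lambda F_\pi=J(\pi')+2\eta\lambda
  \le W^{\delta}(e,0)+3\eta\lambda .
\]

To bound $W^{\delta}(e,0)$, let $\psi(u)=u+\delta|u|$, and consider the policy
that follows $\sched$ and stops at the first time $T'$ at which the repair exits
or overruns. Without an overrun, it pays $\psi(\phi(s_T))$ for stopping. After an
overrun it pays $\psi(b_1(s_{T'}))\le(1+\delta)\lambda+\psi(b_0(s_{T'}))$. By the
definition of $b_0$ and~\eqref{eq:jensen}, the last term is at most the
conditional expectation of $(1+\delta)\gamma(T-T')+\psi(\phi(s_T))$ under
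$\sched$. Adding $(1+\delta)\gamma T'$ and taking expectations proves the claim.
\qed
\end{proof}

\subsection{Solving the stopping problem}\label{sec:stop}

This section proves Proposition~\ref{prop:stop}. Here $n$ and $\rho$ refer to the
arena. Put $\theta=\min_s\theta_s$ and $M=R-\theta+1$.

Call $\gamma+P_{s,\alpha}b_0-b_0(s)$ the \emph{regret} of playing $\alpha$ in
$s$, and $f(s,x)-b_0(s)$ the regret of stopping in $(s,x)$. Regrets are
non-negative. By telescoping, the expected payment of a policy from $(s,x)$ is
$b_0(s)$ plus its expected total regret. Thus
\[
  b_0(s)\ \le\ W(s,x)\ \le\ f(s,x)\ \le\ b_1(s).
\]
If $\lambda=0$, it is optimal to stop at once, with verdict $1$. Otherwise we
scale the prices so that $\lambda=1$.

There are exponentially many relevant configurations, so a policy may take doubly
exponential expected time. The next lemma shows that this brings almost no
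advantage. Its proof is in Appendix~\ref{app:horizon}.

\begin{lemma}\label{lem:horizon}
For all prices with gap $\lambda$, all $\zeta\in(0,1)$ and all $(s,x)$, some
policy from $(s,x)$ has expected payment at most $W(s,x)+\zeta\lambda$ and plays
at most $6nM^2/(\rho\zeta)$ actions in expectation.
\end{lemma}

We fix the parameters
\begin{gather*}
  I=\lfloor\log_2M\rfloor+1,\qquad
  \delta=\frac{\varepsilon}{4I},\qquad
  \beta=\frac{\eta}{4I},\qquad
  \psi(u)=u+\delta|u|+\beta,\\
  H=\frac{12nM^2}{\rho\beta},\qquad
  d=\Bigl\lceil\log_2\frac{(2H+2)I}{\eta}\Bigr\rceil .
\end{gather*}
The numbers $I$ and $d$ are polynomially bounded. For $0\le j\le2I$, let $W_j$ be
the value for the prices $(1+\delta)^j\gamma$, $\psi^j\circ b_0$,
$\psi^j\circ b_1$, where $\psi^j$ is the $j$-th iterate. By~\eqref{eq:jensen},
these prices satisfy~\eqref{eq:sub}. Their gap is at most
$(1+\delta)^{2I}\le1+\varepsilon\le2$. Moreover,
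\begin{equation}\label{eq:W}
  \psi\circ W_j\le W_{j+1}
  \qquad\text{and}\qquad
  W_{2I}\le W^{\varepsilon}+\eta .
\end{equation}
The first inequality is~\eqref{eq:jensen} applied to each policy. The second
follows from $\psi^{2I}(u)\le u+\varepsilon|u|+4I\beta$.

\subsubsection{Libraries.}
A \emph{library} lists, for each state $s$, finitely many \emph{entries}
$(z,\pi)$, where $\pi$ is a plan for $(s,z)$ with a summary and
$J(\pi)\ge b_0(s)$. We call $z$ the \emph{threshold} of the entry. Two trivial
entries are always present: stopping with verdict $0$ has threshold $\theta_s$,
and stopping with verdict $1$ has threshold $\infty$. Define
\[
  U(s,x)=\min\{\,J(\pi) : (z,\pi)\text{ is an entry for } s,\ z\ge x\,\}.
\]
This is a non-decreasing step function of $x$, and $b_0\le U\le f$. The library
is \emph{$(w,j)$-accurate} if
\[
  U(s,x)\le W_j(s,x+w)\qquad\text{for all }(s,x).
\]
The library of trivial entries is $(M,0)$-accurate. Indeed, if $x\le\theta$ then
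$U(s,x)=b_0(s)$, and otherwise $x+M>R$ and $W_0(s,x+M)=b_1(s)$.

We describe a \emph{round} that turns a $(w,j)$-accurate library with $w\ge1$
into a $(\lfloor w/2\rfloor,j+2)$-accurate one. Let
\[
  Z=\{\,x\le R : z<x\le z+w \text{ for some finite threshold $z$ in the
  library}\,\}.
\]
Outside $Z$, the library needs no improvement:
\begin{equation}\label{eq:flat}
  U(s,x)\le W_j(s,x)\qquad\text{for all } s \text{ and all } x\notin Z .
\end{equation}
For $x>R$ this holds because stopping is forced. For any other $x\notin Z$, no
threshold lies in $[x-w,x-1]$, so $U(s,x)=U(s,x-w)\le W_j(s,x)$.

Put $\ell=\max\{1,\lfloor w/(10d)\rfloor\}$ and partition $\Int$ into
\emph{cells} of $\ell$ consecutive integers. The set $Z$ may be exponentially
large, but it meets only $O(d)$ cells per entry.

\subsubsection{A moment linear program.}
Fix a start configuration $(s_0,a)$, and let
$Z^+=\{a\}\cup Z\cup\bigcup_s(Z+\cost(s))$. The program $\cL(s_0,a)$ has
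non-negative variables $y(s,x,\alpha)$ for $x\in Z$ and $\alpha\in\Act(s)$, and
$t(s,x)$ for $x\in Z^+$. Both are read as $0$ elsewhere. They stand for the
expected number of times that $\alpha$ is played in $(s,x)$, and for the
probability of stopping there. We write $\|\cdot\|$ for the sum of absolute
values, and set
\begin{align*}
  \fout(s,x)&=t(s,x)+\sum\nolimits_{\alpha}y(s,x,\alpha),\\
  \fin(s,x)&=\mathbf{1}_{(s,x)=(s_0,a)}
     +\sum\nolimits_{s',\alpha}y(s',x-\cost(s'),\alpha)\,P(s',\alpha,s).
\end{align*}
The program minimizes $\gamma\|y\|+\sum_{s,x}t(s,x)\,U(s,x)$ subject to
$\|y\|\le H$ and
\begin{equation}\label{eq:moment}
  \sum_{x\in C}x^i\,\bigl(\fout(s,x)-\fin(s,x)\bigr)=0
\end{equation}
for all states $s$, all cells $C$ that meet $Z^+$, and all $0\le i<d$. By the
equations for $i=0$, the functions $\fout(s,\cdot)$ and $\fin(s,\cdot)$ have the
same total mass for each $s$. Summing over $s$ gives $\|t\|=1$.

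\begin{lemma}\label{lem:lp}
The optimum of $\cL(s_0,a)$ is at most $W_j(s_0,a)+\beta$. A basic optimal
solution is computable in time polynomial in the sizes of the input, the library
and $a$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:horizon} with $\zeta=\beta/2$ to the prices of $W_j$. It
gives a policy from $(s_0,a)$ that pays at most $W_j(s_0,a)+\beta$ and plays at
most $H$ actions, in expectation. Interrupt this policy as soon as the counter is
outside $Z$. Let $y$ and $t$ be the expected action counts and the stopping
distribution of the interrupted policy. Then $\fout=\fin$, so $(y,t)$ is
feasible. Where the policy stops by itself, $U\le f\le\psi^j\circ f$. Where it is
interrupted, $U$ is at most its expected remaining payment, by~\eqref{eq:flat}.
This proves the bound.

The program has polynomially many constraints, and its coefficients have
polynomial bit length. Its dual has one inequality for each variable
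$y(s,x,\alpha)$ and $t(s,x)$. Fix a dual point, $s$ and $\alpha$. The range of
$x$ splits into polynomially many intervals on which $U(s,x)$ and the cells of
$x$ and $x+\cost(s)$ are constant. On each interval, the dual inequality says
that a polynomial in $x$ of degree less than $d$ is non-negative. Real root
isolation finds a violating integer, if there is one, in polynomial time. So (F3)
applies to the dual and yields a basic optimal solution of $\cL(s_0,a)$. \qed
\end{proof}

A basic solution has polynomially many non-zero entries. By Cramer's rule, their
bit length is bounded in terms of the constraints, in which no price occurs.

\subsubsection{From moments to plans.}
A solution $(y,t)$ need not describe any policy, since it may violate flow
conservation inside the cells. We correct this by a random shift. Let $m=4\ell$
if $\ell\ge2$, and $m=1$ if $\ell=1$. Let $\xi$ be the sum of $d$ independent
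uniform variables on $\{0,\dots,m-1\}$. Thus $0\le\xi\le k$, where $k=d(m-1)$.
For a function $u$ of the counter, put $\bar u(x)=\E[u(x+\xi)]$. This operation
preserves total mass, commutes with translations, and moves mass only towards
smaller counter values.

\begin{lemma}\label{lem:smooth}
Every feasible solution satisfies
$\|\overline{\fout}-\overline{\fin}\|\le\eta/I$.
\end{lemma}

\begin{proof}
If $\ell=1$, then~\eqref{eq:moment} gives $\fout=\fin$. Otherwise, let $u$ be the
restriction of $(\fout-\fin)(s,\cdot)$ to a cell $C$, and identify $u$ with the
Laurent polynomial $\sum_x u(x)X^x$. By~\eqref{eq:moment}, it has a zero of order
at least $d$ at $X=1$. So $u=(1-X)^d\,r$ for a Laurent polynomial $r$. An exact
division by $1-X$ replaces the coefficients by their partial sums, which are
again supported in $C$. It therefore multiplies the norm by at most $\ell$, and
$\|r\|\le\ell^d\|u\|$. Now
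\[
  \bar u\ =\ u\cdot X^{-k}\Bigl(\frac{1-X^m}{m(1-X)}\Bigr)^{d}
        \ =\ X^{-k}\,r\cdot\frac{(1-X^m)^d}{m^d}.
\]
Hence $\|\bar u\|\le(2\ell/m)^d\|u\|=2^{-d}\|u\|$. Sum over all states and cells,
and use $\|\fout-\fin\|\le2H+2$. \qed
\end{proof}

\begin{lemma}\label{lem:plan}
A basic optimal solution of $\cL(s_0,a)$ yields a plan $\pi$ for $(s_0,a-k)$ with
$b_0(s_0)\le J(\pi)\le W_j(s_0,a)+\beta$. The plan almost surely hands over
control to a plan of the library, and a glitch occurs before that with
probability at most $\eta/I$.
\end{lemma}

\begin{proof}
The plan has an integer register $\hat x$, initially $a-\xi$. At the start, and
on every arrival in a state $s$, it performs two steps.
\begin{enumerate}
\item With probability
$\min\{1,\overline{\fout}(s,\hat x)/\overline{\fin}(s,\hat x)\}$, it keeps
$\hat x$. Otherwise it makes a glitch: it redraws $\hat x$ with probabilities
proportional to the positive part of
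$(\overline{\fout}-\overline{\fin})(s,\cdot)$.
\item With probability $\bar y(s,\hat x,\alpha)/\overline{\fout}(s,\hat x)$, it
plays $\alpha$ and adds $\cost(s)$ to $\hat x$. With the remaining probability
$\bar t(s,\hat x)/\overline{\fout}(s,\hat x)$, it hands over to the plan
$\pi_{s,\hat x}$ of the first entry that attains the minimum defining
$U(s,\hat x)$.
\end{enumerate}
Step~1 maps the measure $\overline{\fin}$ to $\overline{\fout}$, because the two
have equal mass in each state. Step~2 maps $\overline{\fout}$ to
$\overline{\fin}$ minus the initial distribution. By induction on the number of
steps, the expected number of arrivals in each $(s,\hat x)$ is at most
$\overline{\fin}(s,\hat x)$. Consequently:
\begin{itemize}
\item The expected number of glitches before the hand-over is at most
$\|\overline{\fout}-\overline{\fin}\|\le\eta/I$.
\item The expected number of actions before the hand-over is at most $\|y\|$, so
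the hand-over happens almost surely.
\item The distribution of $(s,\hat x)$ at the hand-over is at most $\bar t$.
Since $\|\bar t\|=1$, it equals $\bar t$.
\end{itemize}

Suppose that the initial counter is at most $a-k$ and that no glitch occurs. Then
the counter is at most $\hat x$ up to the hand-over. Actions are played only
where $\bar y>0$, which implies $\hat x\le R$. The threshold of $\pi_{s,\hat x}$
is at least $\hat x$. So $\pi$ is a plan for $(s_0,a-k)$, with the summary
\begin{equation}\label{eq:summary}
  t_\pi=\sum_{s,x}\bar t(s,x)\,t_{\pi_{s,x}},\qquad
  T_\pi=\|y\|+\sum_{s,x}\bar t(s,x)\,T_{\pi_{s,x}} .
\end{equation}
Since $U$ is non-decreasing,
\[
  J(\pi)=\gamma\|y\|+\sum_{s,x}\bar t(s,x)\,U(s,x)
  \le\gamma\|y\|+\sum_{s,x}t(s,x)\,U(s,x),
\]
and Lemma~\ref{lem:lp} gives the upper bound. For the lower bound,
multiply~\eqref{eq:sub} by $y(s,x,\alpha)$ and sum. As $\fin$ and $\fout$ have
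equal mass in each state, this gives
$b_0(s_0)\le\gamma\|y\|+\sum_{s,x}\bar t(s,x)\,b_0(s)\le J(\pi)$. \qed
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:stop}.}
A round first extends the library. For every state $s_0$ and every cell that
meets $Z$, with least element $a$, it adds the entry $(a-k,\pi)$ of
Lemma~\ref{lem:plan}. Let $U'$ be the function of the extended library, and let
$w'=\lfloor w/2\rfloor$. We claim that
\[
  U'(s,x)\le W_j(s,x+w')+\beta\qquad\text{for all }(s,x).
\]
If $x+w'\notin Z$, this follows from $U'(s,x)\le U(s,x+w')$ and~\eqref{eq:flat}.
Otherwise, let $a$ be the least element of the cell of $x+w'$. We have
$\ell-1+k\le w'$: the left side is $0$ if $\ell=1$, and at most
$5d\ell-1\le w/2-1$ if $\ell\ge2$. Hence $a-k\ge x$. The new entry for $s$ and
this cell has price at most $W_j(s,a)+\beta\le W_j(s,x+w')+\beta$, which proves
the claim.

The round then prunes the library. For each state $s$, it scans the entries by
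decreasing threshold. It keeps the entry with threshold $\infty$, and keeps a
later entry $(z,\pi)$ iff $\psi(J(\pi))$ is smaller than the price of the last
kept entry. Finally it restores the trivial entry with threshold $\theta_s$. The
function of the pruned library is at most $\psi\circ U'$. Since
$u+\beta\le\psi(u)$, the pruned library is $(w',j+2)$-accurate by~\eqref{eq:W}.

Few entries survive. Let $\Phi(u)=\int_0^u(\beta+\delta|v|)^{-1}\,dv$. For
$v\in[u,\psi(u)]$ we have $\beta+\delta|v|\le(1+\delta)(\beta+\delta|u|)$, so
$\Phi(\psi(u))-\Phi(u)\ge1/2$. The kept prices lie in $[b_0(s),b_1(s)]$. This
interval has length at most $1$, so $\Phi$ grows on it by at most $2\Phi(1)$.
Thus each state retains at most $2+(4/\delta)\ln(1+\delta/\beta)$ entries.

After $I$ rounds, the library is $(0,2I)$-accurate. By~\eqref{eq:W}, the entry
that attains $U(s,x)$ has price at most $W^{\varepsilon}(s,x)+\eta$. Its plan
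hands over at most $I$ times, so a glitch has probability at most $\eta$.

It remains to bound the sizes. A round lowers the least threshold by at most
$w'$, so all finite thresholds lie in $[\theta-M,R]$. The distribution function
\[
  \Pr(\xi\le u)=m^{-d}\sum_{0\le i\le d,\ im\le u}
     (-1)^i\binom di\binom{u-im+d}{d}
\]
is piecewise polynomial on $\Int$, with $O(d)$ pieces of degree at most $d$.
Therefore $\bar y$, $\bar t$, $\overline{\fin}$, $\overline{\fout}$ and the
positive part in Step~1 are piecewise polynomial with polynomially many pieces.
They can be evaluated and summed over intervals in polynomial time. The memory of
a plan consists of $\hat x$ and the name of the plan currently in control, so the
plans are succinct. After grouping the terms of~\eqref{eq:summary} by entries,
all rounds together use polynomially many coefficients, each of polynomial bit
length. The product of their denominators is a common denominator of all
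summaries, and $T_\pi\le IH$. None of these bounds depends on the prices. \qed

\subsection{Solving the resilience-availability problem}\label{sec:avail}

We now prove Theorem~\ref{thm:main}. In this section, $n=|S|$, ``resilient''
means $(\wp,R)$-resilient, and
\[
  q=1-\wp,\qquad \delta=\frac{\varepsilon}{8n},\qquad \eta=\delta q,\qquad
  q'=(1+\delta)q+3\eta,\qquad \kappa=\frac{1-\delta}{1+\delta}.
\]
Note that $q'\le(1+\varepsilon)q$. The \emph{oracle} is the algorithm of
Lemma~\ref{lem:oracle} with these $\delta$ and $\eta$.

We cut each path into \emph{moves}. A move from an error state is a whole repair,
and a move from any other state is one step. By~\eqref{eq:star}, every visit to
an error state begins a move. Payoff is earned only in states where a move
begins.

\subsubsection{Removing unsafe states.}
Start with $Y=S$, and apply two rules as long as possible.
\begin{itemize}
\item Remove $s\notin\Err$ if none of its actions has all its successors in $Y$.
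\item Remove $e\in\Err$ if there is no protocol for $(e,Y)$, or if the oracle,
called with $\gamma=0$, $\phi=0$ and $\lambda=1$, returns $F_\pi>q'$.
\end{itemize}
By induction, the moves of a resilient scheduler almost surely begin in $Y$.
Indeed, if one begins in $e$ with positive probability, then the residual
scheduler is a protocol for $(e,Y)$ with $\Pr(\Over)\le q$, and the oracle
returns $F_\pi\le(1+\delta)q+3\eta=q'$.

If $\sinit$ is removed, we report that no resilient scheduler exists. Otherwise
we fix the final set $Y$. Each $e\in Y\cap\Err$ then has a \emph{default}
protocol for $(e,Y)$ with $F_\pi\le q'$.

\subsubsection{A linear system for the availability.}
Let $\cC$ consist of finite sets $\cC_e$ of protocols returned by the oracle, one
set for each $e\in Y\cap\Err$, including the default protocols. For $\tau\ge0$,
the system $\cD(\cC,\tau)$ has variables $g(s)\ge0$ and $h(s)$ for $s\in Y$, and
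$\lambda_e,\mu_e\ge0$ for $e\in Y\cap\Err$. It requires $g(\sinit)\le\tau$ and
\begin{align}
  g(s)&\ge P_{s,\alpha}g, &
  g(s)+h(s)&\ge\payoff(s)+P_{s,\alpha}h, \label{eq:D1}\\
  g(e)&\ge P_\pi g-\lambda_e(F_\pi-q'), &
  T_\pi g(e)+h(e)&\ge P_\pi h-\mu_e(F_\pi-q'). \label{eq:D2}
\end{align}
Here~\eqref{eq:D1} ranges over $s\in Y\setminus\Err$ and the actions that stay in
$Y$, and~\eqref{eq:D2} ranges over $e\in Y\cap\Err$ and $\pi\in\cC_e$.

\begin{lemma}\label{lem:extract}
From $\cC$ one can compute in polynomial time a number $\val(\cC)\ge0$ and a
succinct controller for a $(1-q',R)$-resilient scheduler with availability at
least $\val(\cC)$. The system $\cD(\cC,\val(\cC))$ is feasible. The bit length of
$\val(\cC)$ has a polynomial bound that does not depend on $\cC$.
\end{lemma}

\begin{proof}
For each $e$, consider the distributions $\nu$ on $\cC_e$ with
$\sum_\pi\nu(\pi)F_\pi\le q'$. They form a non-empty polytope whose vertices have
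at most two non-zero entries. Let $P_\nu$ and $T_\nu$ be the corresponding
averages of $P_\pi$ and $T_\pi$.

We define an MDP $\cN$ on $Y$ by Schweitzer's
transformation~\cite{Schweitzer71}. States outside $\Err$ keep their actions that
stay in $Y$. An error state $e$ has one action for each vertex $\nu$. It leads to
$o\in\Op$ with probability $P_\nu(o)/T_\nu$, and otherwise stays in $e$. Take
$g$, $h$ and an optimal MD-scheduler for $\cN$ from (F2), and put
$\val(\cC)=g(\sinit)$. This number is determined by $\cM$ and at most $2n$
summaries, which bounds its bit length.

The vectors $g$ and $h$ satisfy~\eqref{eq:D1}. In $e$, the inequalities of (F2)
are equivalent to $g(e)\ge P_\nu g$ and $T_\nu g(e)+h(e)\ge P_\nu h$. They hold
at all vertices, and hence on the whole polytope. Linear programming duality now
gives multipliers $\lambda_e,\mu_e\ge0$ that satisfy~\eqref{eq:D2}.

The controller for $\cM$ follows the MD-scheduler outside repairs. In an error
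state, it draws a protocol from the chosen vertex $\nu$ and runs it with fresh
memory. So after every history, the repair ends almost surely and overruns with
probability at most $q'$.

The states in which its moves begin form the same Markov chain as in $\cN$ with
the self-loops at error states skipped. Consider a bottom component of this chain
with stationary distribution $\varpi$. In both systems, the mean payoff in this
component is almost surely
$\sum_s\varpi(s)\,\payoff(s)\big/\sum_s\varpi(s)\,D(s)$, where $D(s)$ is the
expected duration of a move from $s$. For an error state, $D(e)$ equals $T_\nu$
in $\cN$ and is at most $T_\nu$ in $\cM$. Hence the availability is at least
$\val(\cC)$. \qed
\end{proof}

Call a solution of $\cD(\cC,\tau)$ \emph{accepted} if, for each
$e\in Y\cap\Err$, the inequalities~\eqref{eq:D2} also hold for the two protocols
that the oracle returns on
\[
  (\gamma,\phi,\lambda)=(0,\ g(e)-g,\ \lambda_e)
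  \quad\text{and}\quad
  (\gamma,\phi,\lambda)=(g(e),\ h(e)-h,\ \mu_e).
\]
The oracle makes an error on every repair, and there are infinitely many repairs.
The next lemma shows that these errors do not accumulate.

\begin{lemma}\label{lem:cert}
If $\cD(\cC,\tau)$ has an accepted solution, then
$\Avail^{\sched}\le\kappa^{-2n}\tau$ for every resilient scheduler $\sched$.
\end{lemma}

\begin{proof}
Let $\chi(u)=\kappa u$ for $u\ge0$ and $\chi(u)=u$ for $u<0$. Then
$-u+\delta|u|=-(1+\delta)\chi(u)$. Write $\Delta g$ and $\Delta h$ for the
increments of $g$ and $h$ over a move. Combining~\eqref{eq:D2} for the two
returned protocols with Lemma~\ref{lem:oracle} and the definition of $q'$, we
obtain, for \emph{every} protocol for $(e,Y)$,
\begin{align}
  \E[\chi(\Delta g)]&\le\lambda_e\,(\Pr(\Over)-q),\label{eq:cg}\\
  \E[\chi(\Delta h)]&\le g(e)\,\E[T]+\mu_e\,(\Pr(\Over)-q).\label{eq:ch}
\end{align}

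\emph{Truncating the durations.}
Fix an MD-scheduler that almost surely exits in $Y$ from every state where this
is possible. Given a protocol with $\Pr(\Over)\le q$ and an integer $K\ge1$,
apply~\eqref{eq:ch} to the protocol that switches to this MD-scheduler after $K$
steps. The two protocols differ only on the event $T>K$. So the given protocol
satisfies
\[
  \E[\chi(\Delta h)]\le g(e)\,\E[\min(T,K)]+c\,\Pr(T>K),
\]
where $c\ge0$ does not depend on $e$, $K$ or the protocol. Moreover,
$\Pr(T>K)\le\E[\min(T,K)]/K$. Hence every move of $\sched$ from a state $s$, with
duration $T$, satisfies, conditionally on the past,
\begin{equation}\label{eq:move}
\begin{aligned}
  \E[\chi(\Delta g)]&\le0,\\
  \E[\chi(\Delta h)]&\le(g(s)+c/K)\,\E[\min(T,K)]-\payoff(s).
\end{aligned}
\end{equation}
For $s\in\Err$ we have used~\eqref{eq:cg} and resilience. For $s\notin\Err$, both
inequalities follow from~\eqref{eq:D1} and $\chi(u)\le u$.

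\emph{Removing $\chi$.}
Let a function $u$ on $Y$ take the values $u_0<\dots<u_r$, where $r<n$. For a
state $s$ with $u(s)=u_j$, define
$\tilde u(s)=u_0+\sum_{i=1}^{j}\kappa^i(u_i-u_{i-1})$. The gaps above $u_j$ are
scaled by at most $\kappa^{j+1}$, and the gaps below it by at least $\kappa^j$.
Therefore
\[
  \tilde u(s')-\tilde u(s)\ \le\ \kappa^j\,\chi\bigl(u(s')-u(s)\bigr)
  \qquad\text{for all } s'\in Y .
\]
Since $g\ge0$, we also have $\kappa^ng\le\tilde g\le g$.

Let $r_0,r_1,\ldots$ be the states in which the moves of $\sched$ begin, and let
$T_0,T_1,\ldots$ be their durations. By~\eqref{eq:move}, the sequence
$\tilde g(r_i)$ is a supermartingale. It takes finitely many values, so almost
surely it is eventually equal to some $G$, and $\E[G]\le g(\sinit)\le\tau$. Again
by~\eqref{eq:move}, the uniformly bounded variables
\[
  X_i=\tilde h(r_{i+1})-\tilde h(r_i)+\kappa^n\payoff(r_i)
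      -\bigl(\kappa^{-n}\tilde g(r_i)+c/K\bigr)\min(T_i,K)
\]
have non-positive conditional expectations. By the strong law for bounded
martingale differences, $\limsup_N\frac1N\sum_{i<N}X_i\le0$ almost surely. Thus,
almost surely,
\[
  \kappa^n\sum_{i<N}\payoff(r_i)\ \le\
  \bigl(\kappa^{-n}G+c/K\bigr)\sum_{i<N}T_i\ +\ o(N).
\]
As $\sum_{i<N}T_i\ge N$, the mean payoff of the path is at most
$\kappa^{-2n}G+\kappa^{-n}c/K$. Take expectations and let $K\to\infty$. \qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}.}
Compute $Y$, and let $\cC$ consist of the default protocols. The algorithm then
works in phases. A phase sets $A=\val(\cC)$ and $\tau=(1+\varepsilon/2)A$, stores
the controller of Lemma~\ref{lem:extract}, and runs the ellipsoid method with the
following separation routine.
\begin{enumerate}
\item If the given point violates an inequality of $\cD(\cC,\tau)$, return that
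inequality.
\item Otherwise, make the two oracle calls for each error state. If a returned
protocol violates~\eqref{eq:D2}, add it to $\cC$ and return the violated
inequality.
\item Otherwise the point is accepted. Output $A$ and the stored controller, and
halt.
\end{enumerate}

Suppose that the algorithm halts. Part~(a) and $\Avail^{\rsched}\ge A$ hold by
Lemma~\ref{lem:extract}. We have $\kappa^{2n}\ge1-4n\delta=1-\varepsilon/2$. So
by Lemma~\ref{lem:cert}, every resilient scheduler $\sched$ satisfies
\[
  A\ \ge\ \frac{1-\varepsilon/2}{1+\varepsilon/2}\,\Avail^{\sched}
   \ \ge\ (1-\varepsilon)\,\Avail^{\sched}.
\]

We finally bound the running time. By Lemmas~\ref{lem:oracle}
and~\ref{lem:extract}, all returned inequalities have bit length at most some
polynomial $\varphi$ that is known in advance and does not depend on the queried
points. As long as no point is accepted, all answers given so far in the phase
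are correct answers for the polyhedron $\cD(\cC,\tau)$ with the current $\cC$.
Hence, by (F3), after polynomially many steps either a point is accepted, or
$\cD(\cC,\tau)$ is found to be empty for the current $\cC$. In the latter case,
$\val(\cC)>\tau$ by Lemma~\ref{lem:extract}, and the next phase begins.

So $A$ is positive from the second phase on, and grows by a factor of at least
$1+\varepsilon/2$ per phase. It has polynomial bit length and is at most the
largest payoff. The number of phases is therefore polynomial in the input size
and $1/\varepsilon$. \qed

\subsection{Lower complexity bounds}\label{sec:lower}

\begin{lemma}\label{lem:lower}
The following holds already for non-negative costs and acyclic repairs.
\begin{enumerate}
\item[(a)] If Theorem~\ref{thm:main} holds with a $(\wp,R)$-resilient $\rsched$,
or with running time polynomial in the input size and $\log(1/\varepsilon)$, then
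$\mathrm{P}=\mathrm{PSPACE}$.
\item[(b)] If it holds without the factor $1-\varepsilon$, then
$\mathrm{P}=\mathrm{NP}$. This remains true if $\rsched$ may overrun with
probability $2(1-\wp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\cite{BDKKR17,HK15}, the existence of a $(\frac12,R)$-resilient scheduler
is PSPACE-hard when $\sinit$ is the only error state and the repair is acyclic.
The least overrun probability is then a multiple of $1/D$, where $D$ is the
product of the denominators of all transition probabilities. If it exceeds
$\frac12$, it is at least $\frac12(1+1/D)$. So an algorithm that does not relax
$\wp$, or that is run with $\varepsilon=1/(2D)$, returns a scheduler exactly on
the positive instances.

(b) We reduce from \textsc{SubsetSum} with positive integers $a_1,\dots,a_k$ and
target $R\ge1$. Let $B=\sum_ia_i$, $\omega=1/(8B^2)$ and $q=1-\wp=1/(8B)$. The
initial error is followed by $k$ stages. Stage $i$ can be skipped at no cost, or
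taken at cost $a_i$. If it is taken, the system moves with probability
$\omega a_i$ to an absorbing operational state with payoff $1$. All other runs
reach, after the last stage, an absorbing operational state with payoff $0$.

Every scheduler is a mixture of subsets of the stages. A subset with sum $a$ has
availability between $\omega a-(\omega B)^2=\omega(a-\frac18)$ and $\omega a$. It
never overruns if $a\le R$, and it overruns with probability at least $\frac12$
if $a>R$. If some subset has sum $R$, then $A\ge\omega(R-\frac18)$. Suppose that
none has. Since $\rsched$ gives weight at most $4q$ to sums above $R$, we get
$A\le\omega(R-1+4qB)=\omega(R-\frac12)$. So $A$ decides the instance. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBDGS18}
C.~Baier, N.~Bertrand, C.~Dubslaff, D.~Gburek, and O.~Sankur.
Stochastic shortest paths and weight-bounded properties in Markov decision
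processes. In \emph{LICS}, 2018.

\bibitem{BDKKR17}
C.~Baier, C.~Dubslaff, \v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, and V.~\v{R}eh\'ak.
Synthesis of optimal resilient control strategies. In \emph{ATVA}, 2017.

\bibitem{BT91}
D.~P. Bertsekas and J.~N. Tsitsiklis.
An analysis of stochastic shortest path problems.
\emph{Math. Oper. Res.}, 16(3), 1991.

\bibitem{BBE10}
T.~Br\'azdil, V.~Bro\v{z}ek, and K.~Etessami.
One-counter stochastic games. In \emph{FSTTCS}, 2010.

\bibitem{BBEK13}
T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, and A.~Ku\v{c}era.
Approximating the termination value of one-counter MDPs and stochastic games.
\emph{Inform. Comput.}, 222:121--138, 2013.

\bibitem{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin.
Faster algorithms for mean-payoff games.
\emph{Formal Methods Syst. Des.}, 38(2), 2011.

\bibitem{dA99}
L.~de Alfaro.
Computing minimum and maximum reachability times in probabilistic systems.
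In \emph{CONCUR}, 1999.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HK15}
C.~Haase and S.~Kiefer.
The odds of staying on budget. In \emph{ICALP}, 2015.

\bibitem{HH16}
E.~M. Hahn and A.~Hartmanns.
Efficient algorithms for time- and cost-bounded probabilistic model checking.
arXiv:1605.05551, 2016.

\bibitem{HKLOS14}
N.~Halman, D.~Klabjan, C.-L. Li, J.~Orlin, and D.~Simchi-Levi.
Fully polynomial time approximation schemes for stochastic dynamic programs.
\emph{SIAM J. Discrete Math.}, 28(4), 2014.

\bibitem{HN15}
D.~Hoy and E.~Nikolova.
Approximately optimal risk-averse routing policies via adaptive discretization.
In \emph{AAAI}, 2015.

\bibitem{KK82}
N.~Karmarkar and R.~M. Karp.
An efficient approximation scheme for the one-dimensional bin-packing problem.
In \emph{FOCS}, 1982.

\bibitem{Krylov00}
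N.~V. Krylov.
On the rate of convergence of finite-difference approximations for Bellman's
equations with variable coefficients.
\emph{Probab. Theory Related Fields}, 117, 2000.

\bibitem{LHPT08}
J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat.
Nonlinear optimal control via occupation measures and LMI-relaxations.
\emph{SIAM J. Control Optim.}, 47(4), 2008.

\bibitem{OC93}
C.~A. O'Cinneide.
Entrywise perturbation theory and error analysis for Markov chains.
\emph{Numer. Math.}, 65, 1993.

\bibitem{PB23}
J.~Piribauer and C.~Baier.
Positivity-hardness results on Markov decision processes.
arXiv:2302.13675, 2023.

\bibitem{Puterman94}
M.~L. Puterman.
\emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{Schweitzer71}
P.~J. Schweitzer.
Iterative solution of the functional equations of undiscounted Markov renewal
programming. \emph{J. Math. Anal. Appl.}, 34, 1971.

\end{thebibliography}

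\appendix

\section{Proof of Lemma~\ref{lem:horizon}}\label{app:horizon}

The idea is that a policy which lingers for very long contains an almost
risk-free way of lowering the counter.

The case $\lambda=0$ is trivial, so we scale the prices to $\lambda=1$ and work
with regrets. Stopping has regret at most $1$, and regret $0$ if $x\le\theta$.
Hence actions are needed only in the at most $nM$ configurations with
$\theta<x\le R$. By (F1), there is an optimal policy $\sigma$ that is
deterministic, depends only on the current configuration, and plays actions only
in these configurations. Its expected regret is at most $1$ from everywhere. Put
\[
  \Gamma=\frac{4M}{\rho\zeta},\qquad H_1=\frac{2nM^2}{\rho}.
\]
Call a configuration \emph{easy} if some policy from it has expected regret at
most $\zeta$ and plays at most $H_1$ actions in expectation. Let $X$ be the set
of configurations that are not easy and in which $\sigma$ does not stop. Consider
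the Markov chain of $\sigma$, killed on leaving $X$. For $z,z'\in X$, let
$G(z,z')$ be the expected number of visits to $z'$ from $z$, including time $0$.
It is finite, and $G(z,z')\le G(z',z')$.

We claim that $G(z,z)\le\Gamma$ for all $z\in X$. Given the claim, follow
$\sigma$ until the configuration is outside $X$. If that configuration is easy,
switch to its witnessing policy, and otherwise stop, as $\sigma$ does. This adds
at most $\zeta$ to the expected regret. The expected number of actions is at most
$nM\Gamma+H_1\le6nM^2/(\rho\zeta)$, as required.

To prove the claim, choose $z\in X$ with maximal $g=G(z,z)$, and suppose that
$g>\Gamma$. An \emph{excursion} starts in $z$ and lasts until the chain returns
to $z$ or is killed. The expected number of excursions from $z$ is $g$. By Wald's
identity, a single excursion has
\begin{equation}\label{eq:exc}
\begin{gathered}
  \text{killing probability } 1/g,\qquad
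  \text{expected regret of its actions}\le1/g,\\
  \text{expected length } \sum\nolimits_{z'}G(z,z')/g\ \le\ nM .
\end{gathered}
\end{equation}

Take a shortest path of the chain from $z$ out of $X$. It has more than $n$
steps, since otherwise the killing probability would be at least $\rho>1/g$. Its
first $n+1$ configurations are therefore distinct elements of $X$. Two of them
have the same state, say $z^-=(s,x^-)$ and $z^+=(s,x^+)$ with $x^-<x^+$. An
excursion visits each of the two with probability at least $\rho$.

A \emph{lap} has two parts. First, follow $\sigma$ from $z$ until $z^-$ is
reached. Second, pretend to be in $z^+$, and follow $\sigma$ until the pretended
configuration is $z$. A part is empty if it starts at its target. If the
pretended configuration leaves $X$, stop.

The first part begins at most $1/\rho$ excursions in expectation. The second
part, if it is not empty, is distributed like the remainder of an excursion after
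its first visit to $z^+$, and that visit has probability at least $\rho$. So for
each part, the three quantities in~\eqref{eq:exc} are at most $1/\rho$ times the
bounds given there.

A completed lap returns to the state of $z$, with a true counter that has
decreased by $x^+-x^-\ge1$. Run $M$ laps, pretending each time to start in $z$,
and then stop. This is a legal policy, because the true counter never exceeds the
pretended one. If all laps are completed, the counter is at most $R-M<\theta$,
and stopping has no regret. The expected regret is thus at most
$2M\cdot2/(g\rho)<\zeta$, and the expected number of actions is at most
$2M\cdot nM/\rho=H_1$. So $z$ is easy, which contradicts $z\in X$. \qed

\section{Proof of Corollary~\ref{cor:oc}}\label{app:oc}

By subdividing transitions, we may assume that the counter update depends only on
the state being left. Let $V(s,i)$ be the maximal, respectively minimal,
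termination probability from state $s$ with counter $i$. It is non-increasing in
$i$, with a limit $\nu(s)$. We use two known results~\cite{BBE10,BBEK13}. First,
the limits $\nu(s)$ are rational and computable in polynomial time. Second, there
is a bound $N$, of bit length polynomial in the size of the MDP and
$\log(1/\varepsilon)$, such that $V(s,i)\le\nu(s)+\varepsilon$ for all $s$ and
all $i\ge N$. We take $N$ larger than the initial counter. In both cases we
define a stopping problem with $\gamma=0$.

\paragraph{Maximal probability.}
Let $x=i$, $R=N-1$, $\theta_s=0$, $b_0=0$ and $b_1=1-\nu$. It is optimal to stop
at $i=0$. Up to that time, $1-V$ is a submartingale under every policy, and
$1-V\le f$. Hence $1-V\le W$. Conversely, follow any scheduler, and stop at
$i=0$, at $i=N$, or after $K$ steps. At $i=N$ we have $f\le1-V+\varepsilon$. Runs
that never reach $0$ or $N$ do not terminate, and $f\le1$. Letting $K\to\infty$
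and optimizing over the scheduler gives $W\le1-V+\varepsilon$.

\paragraph{Minimal probability.}
Let $i_s\ge1$ be the least counter with $V(s,i_s)=0$, or $\infty$ if there is
none. This is the least counter from which termination can be avoided surely. It
is obtained from an energy game with weights in $\{-1,0,1\}$, which is solvable
in polynomial time~\cite{BCDGR11}. Let $x=-i$, $R=-1$, $\theta_s=-\min(N,i_s)$,
$b_0=\nu$ and $b_1=1$. Condition~\eqref{eq:sub} follows by letting $i\to\infty$
in the Bellman inequalities for $V$.

Under every policy, $V$ is a submartingale, and $V\le f+\varepsilon$. Hence
$V\le W+\varepsilon$. Conversely, fix in each configuration an action that
attains the minimum in the Bellman equation for $V$, and stop when $i=0$ or
$x\le\theta_s$. Then $V$ is a martingale, and $f\le V$ wherever we stop. This
policy stops almost surely. Otherwise, the finitely many configurations in which
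it continues would contain a closed set. On that set $V=0$, so the policy would
have stopped there. Hence $W\le V$.

\medskip
In both cases, apply Proposition~\ref{prop:stop} with $\eta=\varepsilon$. All
prices lie in $[0,1]$, so $J(\pi)\le W+2\varepsilon$. Stopping the plan at its
first glitch gives a policy, which shows that $W\le J(\pi)+\varepsilon$. Thus
$J(\pi)$ determines $V$ up to $3\varepsilon$, and it remains to rescale
$\varepsilon$. \qed

\end{document}
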